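# Differentially Private Estimation of Elliptical Distributions at the Gaussian Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private estimation of elliptical distributions, the standard heavy-tailed generalization of the Gaussian. Without privacy, their shape matrices are as easy to estimate as a Gaussian covariance. The efficient private estimators that attain the optimal Gaussian rates, however, rely on light tails.

We show that this restriction is unnecessary. In polynomial time, we privately estimate the shape of any elliptical distribution on $\mathbb R^d$ to relative spectral error $\alpha$ from $\tilde O(d/\alpha^2+d^{3/2}/(\alpha\epsilon))$ samples. We assume no moments and no bounds on the center, scale or condition number. The bound is optimal up to a factor of $\log(1/\delta)$. Under a mild condition on the radial law, we also estimate the center in Mahalanobis distance from a number of samples linear in $d$. Both results follow from a deterministic fact: the spectral gap of a dataset in radial isotropic position changes by at most an absolute constant when one point is replaced.

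## 1 Introduction

A basic goal of *differentially private* statistics is to learn the geometry of a distribution without prior bounds on its parameters. For Gaussian data this task is well understood. About $d^{3/2}$ samples are necessary and sufficient for a spectral approximation of the covariance, and about $d$ samples suffice for the mean, even when the covariance is unknown [BHS23, KDH23, N23].

*Elliptical distributions* keep the ellipsoidal contours of the Gaussian but allow arbitrary tails. They include the multivariate Student and Cauchy distributions, and are a common model for heavy-tailed PCA. Their covariance need not exist, and its role is played by the *shape matrix*. Tyler's M-estimator [T87] recovers this matrix at the Gaussian rate, whatever the tails [FM20, LR25].

It is natural to ask whether heavy tails remain free of cost under privacy. To our knowledge this question has been open. The difficulty is circular: limiting the influence of a point requires measuring its length in the very geometry that we are trying to learn.

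Our main contribution is a positive answer, obtained by post-processing any sufficiently accurate solver for Tyler's estimator. The sensitivity of this estimator is inversely proportional to a certain spectral gap. The gap is computed after a data-dependent change of coordinates, so replacing one record moves all of the points. We prove that the gap nevertheless changes by only a constant. It can therefore be measured privately and used to set the noise level.

### 1.1 Problem Definition

Let $d\ge2$. An elliptical distribution is the law of
$$x=\mu+R\,\Sigma^{1/2}\theta ,$$
where $\theta$ is uniform on the unit sphere and $R>0$ is independent of $\theta$. The center $\mu$, the shape $\Sigma\succ0$ and the law of $R$ are unknown. We normalize $\det\Sigma=1$.

For $M,M'\succ0$, write $\|x\|_M=\|M^{-1/2}x\|$ and
$$\operatorname{dist}_{\rm op}(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_{\rm op}.$$
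This is the least $\alpha$ for which $e^{-\alpha}M\preceq M'\preceq e^\alpha M$. Define $\operatorname{dist}_F$ in the same way with the Frobenius norm. We require two properties of an algorithm $\mathcal M$.

**$\alpha$-accuracy:** Given i.i.d. draws from any elliptical distribution, the output $\tilde\Sigma$ satisfies $\operatorname{dist}_{\rm op}(\tilde\Sigma,\Sigma)\le\alpha$ with probability at least $0.9$.

**$(\epsilon,\delta)$-differential privacy:** Two samples are *neighbors* if they differ by replacing one point. Write $Y\lesssim_{\epsilon,\delta}Y'$ if $\Pr[Y\in\mathcal E]\le e^\epsilon\Pr[Y'\in\mathcal E]+\delta$ for every event $\mathcal E$. We require $\mathcal M(S)\lesssim_{\epsilon,\delta}\mathcal M(S')$ for all neighbors $S,S'$, with no distributional assumption.

Throughout, $\alpha,\epsilon\in(0,1)$, $0<\delta\le1/d$ and $\ell=\ln(2/\delta)$. The letter $C$ denotes a sufficiently large constant. Running times treat standard matrix operations and Gaussian and Laplace sampling as exact.

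## 2 Algorithms and Main Results

We first remove the center by taking differences of disjoint pairs of draws (compare [D98]). Each difference is almost surely nonzero, and is elliptical with center $0$ and shape $\Sigma$. Any zero difference is replaced by a fixed unit vector. Neighboring samples remain neighbors. Let $S=(z_1,\dots,z_n)$ be the result.

A *frame* is a tuple $U=(u_1,\dots,u_n)$ of unit vectors. For invertible $A$, let $A\cdot S$ be the frame $(Az_i/\|Az_i\|)_i$. Let $\mathcal T$ be the space of traceless symmetric $d\times d$ matrices, and define
$$E(U)=\sum_iu_iu_i^\top-\frac ndI,\qquad Q_U(W)=\sum_i\Big(\|Wu_i\|^2-(u_i^\top Wu_i)^2\Big),$$
$$\operatorname{gap}(U)=\min\{Q_U(W):W\in\mathcal T,\ \|W\|_F=1\}.$$

A matrix $A$ with $|\det A|=1$ is a *Forster transform* of $S$ if $E(A\cdot S)=0$. The frame $U=A\cdot S$ is then in *radial isotropic position*, and $(A^\top A)^{-1}$ is *Tyler's estimator*. In this position, $\operatorname{gap}(U)$ is the difference between the two largest eigenvalues of the matrix $(\langle u_i,u_j\rangle^2)_{ij}$. The largest is $n/d$.

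We use a deterministic solver that either fails or returns $A$ with $|\det A|=1$ and $\|E(A\cdot S)\|_F\le1/4$. It must not fail when $S$ has a Forster transform. The frame scaling algorithm of [DR24] provides this guarantee in polynomial time. Set
$$\hat\Sigma(S)=(A^\top A)^{-1},\qquad \mathrm{GAP}(S)=\operatorname{gap}(A\cdot S),$$
with $\mathrm{GAP}(S)=0$ if the solver fails. Neither quantity changes when $A$ is multiplied on the left by an orthogonal matrix, so the solver's choice of basis reveals nothing.

> **Algorithm 1: Private shape estimation**
>
> 1. Draw a standard Laplace variable $\xi$, and set $G=\min\{n,\ \mathrm{GAP}(S)+\frac{14}{\epsilon}(\xi-\ell)\}$.
> 2. If $G<50\ell/\epsilon$ or the solver failed, return $\bot$.
> 3. Set $k=\lfloor\epsilon^2G^2/(2500\ell)\rfloor$, and draw $g_1,\dots,g_k$ independently from $N(0,\hat\Sigma(S))$.
> 4. Return $\tilde\Sigma=\frac1k\sum_jg_jg_j^\top$.

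**Theorem 1 (Main theorem: shape).** *Algorithm 1 is $(\epsilon,\delta)$-differentially private and runs in polynomial time. It is $\alpha$-accurate whenever*
$$n\ge C\left(\frac d{\alpha^2}+\frac{d^{3/2}\sqrt\ell}{\alpha\epsilon}+\frac{d\ell}\epsilon\right).$$

Replacing $\alpha$ by $\alpha/\sqrt d$ gives error $\alpha$ in $\operatorname{dist}_F$ from $O(d^2/\alpha^2+d^2\sqrt\ell/(\alpha\epsilon)+d\ell/\epsilon)$ samples.

The center can be estimated with far fewer samples than the shape. Call the distribution *$p$-regular at scale $r_0>0$* if $\Pr[r_0\le R\le2r_0]\ge p$. This places no restriction on the tails. Gaussian and Cauchy distributions are $p$-regular, at some scale, for an absolute constant $p$.

**Theorem 2 (Main theorem: center).** *For every $p>0$ there is a constant $C_p$ such that the following holds. If*
$$n\ge C_p\left(\frac d{\alpha^2}+\frac{d\sqrt\ell}{\alpha\epsilon}+\frac{d\ell}\epsilon\right),$$
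*then a polynomial-time $(\epsilon,\delta)$-differentially private algorithm, given $3n$ draws from an elliptical distribution that is $p$-regular at an unknown scale $r_0$, returns $\tilde\mu$ with $\|\tilde\mu-\mu\|_\Sigma\le\alpha r_0/\sqrt d$ with probability at least $0.9$.*

For a Gaussian, this is the usual Mahalanobis error up to a constant factor, and the rate is optimal up to logarithmic factors [KLSU19].

Theorem 1 follows from a guarantee for individual datasets.

**Theorem 3 (Arbitrary datasets).** *Suppose that $S$ has a Forster transform $A$ with $\gamma:=\operatorname{gap}(A\cdot S)\ge C(\ell+\sqrt{d\ell})/\epsilon$. With probability at least $0.99$, the output of Algorithm 1 satisfies*
$$\operatorname{dist}_{\rm op}\big(\tilde\Sigma,(A^\top A)^{-1}\big)=O\big(\sqrt{d\ell}/(\epsilon\gamma)\big).$$

Finally, Theorem 1 can be improved only in its dependence on $\ell$.

**Theorem 4 (Lower bound).** *If $\alpha\le1/C$ and $\delta\le\epsilon^2/d^2$, every $\alpha$-accurate $(\epsilon,\delta)$-differentially private algorithm needs $\Omega\big(d/\alpha^2+d^{3/2}/(\alpha\epsilon)\big)$ samples.*

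## 3 Related Work

The closest results are those of Brown, Hopkins and Smith [BHS23], who obtain the rates of Theorems 1 and 2 for sub-Gaussian data. See also [KDH23] for the mean. The estimator of [BHS23] tests that only a few points have large leverage, and heavy-tailed samples need not pass this test. Other efficient estimators assume Gaussian data [KLSU19, HKMN23] or certifiable moment bounds [KMV22].

General reductions also apply to our problem. The aggregation framework of [AL22] can be combined with Tyler's estimator. A direct application uses about $d$ blocks of at least $d$ points, and so needs about $d^2$ samples even for constant accuracy. We reduce this to $d^{3/2}$ for the shape and to $d$ for the center. For private learnability of general distribution classes, see [AAB+26].

Calibrating noise to the instance goes back to smooth sensitivity [NRS07] and propose-test-release [DL09]. For PCA, [DTTZ14, GG18] bound the local sensitivity by an inverse eigengap, control the sensitivity of that gap, and perturb the output. We use the same scheme. In PCA the middle step is Weyl's inequality, whereas here it is the main difficulty. For Euclidean M-estimators, [ADT25] privately certify the least eigenvalue of a Hessian. We take the Gaussian sampling step from [AKT+23], and the use of noise shaped by an unreleased covariance from [BGS+21].

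Franks and Moitra [FM20] connected Tyler's estimator with spectral expansion and geodesic strong convexity. The idea of preserving a gap by bounding how far a frame moves during scaling appears in [KLR19], and related derivative estimates appear in [HNW23]. What we need, and prove, is an additive bound independent of $n$, $d$ and the size of the gap. Our lower bound adapts known fingerprinting arguments [CWZ23, N23, PH24] to the shape matrix.

## 4 Analysis

We first bound the sensitivity of Tyler's estimator and of its gap. We then prove privacy and accuracy for the shape, treat the center, and prove the lower bound. "With high probability" means with probability at least $0.999$. Each proof combines fewer than twenty such events.

### 4.1 Sensitivity of Tyler's Estimator and of Its Gap

If $W$ is symmetric and $\|W\|_F=1$, its eigenvalues lie in an interval of length at most $\sqrt2$. The $i$-th term of $Q_U(W)$ is the variance of these eigenvalues, weighted by the squared coordinates of $u_i$ in an eigenbasis. Each term therefore lies in $[0,1/2]$.

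**Lemma 1.** *Let $U$ be a frame with $h:=\operatorname{gap}(U)\ge6$ and $\|E(U)\|_F\le7/4$. Then $U$ has a Forster transform. Moreover, if $|\det B|=1$ and $V=B\cdot U$ satisfies $\|E(V)\|_F\le1/4$, then*
$$\|\log(B^\top B)\|_F\le3/h\qquad\text{and}\qquad\operatorname{gap}(V)\ge h-7/2 .$$

**Proof.** For $Z\in\mathcal T$ let $F(Z)=\sum_i\log(u_i^\top e^Zu_i)$. Fix $W\in\mathcal T$ of unit Frobenius norm, and put $\phi(t)=F(tW)$ and $U(t)=e^{tW/2}\cdot U$. Each summand of $\phi$ is the log-moment generating function of a distribution on the eigenvalues of $W$. Hence
$$\phi'(t)=\langle E(U(t)),W\rangle,\qquad\phi''(t)=Q_{U(t)}(W),\qquad|\phi'''(t)|\le\sqrt2\,\phi''(t).$$
The last inequality bounds a third central moment by the range times the variance. It gives $\phi''(t)\ge he^{-\sqrt2t}$ for $t\ge0$, and so
$$\phi'(t)-\phi'(0)\ge h\big(1-e^{-\sqrt2t}\big)/\sqrt2 .$$
We have $2\sqrt2/h\le1/2$, and $-\ln(1-y)\le(2\ln2)y$ on $[0,1/2]$. Consequently,
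$$\phi'(t)-\phi'(0)\le2\quad\Longrightarrow\quad t\le(4\ln2)/h<3/h. \tag{1}$$

*Existence.* Since $|\phi'(0)|\le7/4$, (1) shows that $\phi'(t)>0$ for $t\ge3/h$. This holds along every ray, so $F$ has a global minimizer $Z_*$. For every $W\in\mathcal T$, the matrix $e^{Z_*/2}e^{tW}e^{Z_*/2}$ has the form $e^Z$ with $Z\in\mathcal T$. Differentiating $F$ along this curve at $t=0$ gives $\langle E(e^{Z_*/2}\cdot U),W\rangle=0$. Since $E$ takes values in $\mathcal T$, the matrix $e^{Z_*/2}$ is a Forster transform.

*Distance.* Rotating $V$ changes neither its gap nor $\|E(V)\|_F$. By the polar decomposition, we may therefore assume that $B=e^{tW/2}$, where $t=\|\log(B^\top B)\|_F$ and $W\in\mathcal T$ has unit norm. Then $V=U(t)$ and
$$\phi'(t)-\phi'(0)=\langle E(V)-E(U),W\rangle\le2.$$
By (1), $t\le3/h$.

*Gap.* Along the path, $\dot u_i=\frac12\big(W-(u_i^\top Wu_i)I\big)u_i$, so $\sum_i\|\dot u_i\|^2=\phi''/4$. By Cauchy–Schwarz,
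$$\sum_i\|v_i-u_i\|^2\le\frac t4\int_0^t\phi''\le\frac t2\le\frac3{2h}. \tag{2}$$
Note that this bound on the total movement does not involve $n$.

Now take any $W'\in\mathcal T$ of unit norm, and let $c_i=v_i^\top W'v_i$. Then $\|W'-c_iI\|_{\rm op}\le\sqrt2$. The $i$-th term of $Q_U(W')$ equals $\min_c\|(W'-cI)u_i\|^2$. By the triangle inequality and (2),
$$\sqrt h\le\Big(\sum_i\|(W'-c_iI)u_i\|^2\Big)^{1/2}\le\sqrt{Q_V(W')}+\sqrt{3/h}.$$
Thus $Q_V(W')\ge h-2\sqrt3\ge h-7/2$. ∎

**Corollary 1.** *For all neighbors $S,S'$, we have $|\mathrm{GAP}(S)-\mathrm{GAP}(S')|\le7$. If $\mathrm{GAP}(S)\ge7$, the solver succeeds on $S'$ and*
$$\operatorname{dist}_F\big(\hat\Sigma(S),\hat\Sigma(S')\big)\le4/\mathrm{GAP}(S).$$

**Proof.** Let $g=\mathrm{GAP}(S)$. If $g<7$, then $\mathrm{GAP}(S')\ge0>g-7$.

Otherwise, let $A$ be the solver's output on $S$, and let $U=A\cdot S'$. This frame differs from $A\cdot S$ in one vector. Hence $\operatorname{gap}(U)\ge g-1/2$ and $\|E(U)\|_F\le1/4+\sqrt2\le7/4$. By Lemma 1, $S'$ has a Forster transform, so the solver returns some $A'$.

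Apply the lemma with $B=A'A^{-1}$. It gives $\mathrm{GAP}(S')\ge g-4$. Since $B^\top B$ is similar to $\hat\Sigma(S')^{-1}\hat\Sigma(S)$, it also bounds the distance by $3/(g-1/2)\le4/g$. Exchanging $S$ and $S'$ completes the proof. ∎

### 4.2 Privacy

We use the Laplace and Gaussian mechanisms and basic composition [DR14], together with versions of two known tools [DL09, AKT+23].

**Lemma 2 (Test and release).** *Fix $S,S'$ and a statistic $s$ with $|s(S)-s(S')|\le c$. On input $X$, let $\mathcal M$ draw $H=s(X)+\frac c{\epsilon_1}(\xi-\ell)$, with $\xi$ standard Laplace, and then run $\mathcal M_H(X)$. Suppose that $\mathcal M_H(S)\lesssim_{\epsilon_2,\delta_2}\mathcal M_H(S')$ for every fixed $H\le s(S)$. Then $\mathcal M(S)\lesssim_{\epsilon_1+\epsilon_2,\ \delta_2+\delta/4}\mathcal M(S')$.*

**Proof.** On input $S$, the event $H>s(S)$ has probability $e^{-\ell}/2=\delta/4$. Integrate the assumed inequality over the remaining values of $H$, using that the two densities of $H$ have ratio at most $e^{\epsilon_1}$. ∎

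**Lemma 3 (Gaussian sampling).** *If $\det M=\det M'$ and $\operatorname{dist}_F(M,M')\le\Delta\le1$, then $N(0,M)^{\otimes k}\lesssim_{\epsilon',\delta/2}N(0,M')^{\otimes k}$, where*
$$\epsilon'=k\Delta^2/2+2\Delta\sqrt{k\ell}+2\Delta\ell .$$

**Proof.** Change coordinates so that $M=I$ and $M'^{-1}=\operatorname{diag}(e^{\lambda_i})$. Then $\sum_i\lambda_i=0$ and $\|\lambda\|\le\Delta$. Under the first law, the log-likelihood ratio is $\sum_{j\le k}\sum_ia_ig_{ji}^2$, where $a_i=(e^{\lambda_i}-1)/2$ and the $g_{ji}$ are independent standard normals.

Its mean is at most $k\Delta^2/2$, since $e^y-1-y\le y^2$ on $[-1,1]$. Also $|a_i|\le|\lambda_i|$. For $|t|<1/2$ we have $\log\mathbb Ee^{t(g^2-1)}\le t^2/(1-2|t|)$. The resulting Chernoff bound shows that the ratio exceeds its mean by more than $2\Delta\sqrt{k\ell}+2\Delta\ell$ with probability at most $e^{-\ell}=\delta/2$. ∎

**Corollary 2.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

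**Proof.** Apply Lemma 2 with $c=7$ and $\epsilon_1=\epsilon/2$. It suffices to consider a fixed $G\le\mathrm{GAP}(S)$. If $G<50\ell/\epsilon$, both outputs are $\bot$. Otherwise, Corollary 1 allows us to apply Lemma 3 with $\Delta=4/G$, which gives
$$\epsilon'\le\frac{8\epsilon^2}{2500\ell}+\frac{8\epsilon}{50}+\frac{8\epsilon}{50}\le\frac\epsilon2 .\qquad∎$$

### 4.3 Near-Optimal Accuracy for the Shape

We use the following non-private bound.

**Theorem 5 ([LR25]).** *If $n\ge Cd/\alpha^2$, then with high probability Tyler's estimator of $n$ draws from a centered elliptical distribution exists and is within $\alpha$ of $\Sigma$ in $\operatorname{dist}_{\rm op}$.*

The choice of normalization affects only $C$, since rescaling two matrices to determinant one at most doubles their distance.

We also use the matrix Chernoff inequality [T12]. Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\mathbb EX_i\preceq mI$. Then
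$$\Pr\Big[\Big\|\sum_iX_i\Big\|_{\rm op}\ge(1+t)m\Big]\le De^{-t^2m/3}\qquad(0\le t\le1).$$

Finally, if the eigenvalues of $B^\top B$ lie in $[e^{-\beta},e^\beta]$ and $V=B\cdot U$, then $v_iv_i^\top\preceq e^\beta Bu_iu_i^\top B^\top$. Hence
$$\Big\|\sum_iv_iv_i^\top\Big\|_{\rm op}\le e^{2\beta}\Big\|\sum_iu_iu_i^\top\Big\|_{\rm op}. \tag{3}$$

**Lemma 4.** *Let $S$ consist of $n\ge Cd\ln(2d)$ draws from a centered elliptical distribution. With probability at least $0.998$, $S$ has a Forster transform $A$ with $\operatorname{gap}(A\cdot S)\ge n/(3d)$.*

**Proof.** The claim is invariant under invertible linear maps and under rescaling individual points. We may therefore take $S=(\theta_i)_i$ uniform on the sphere.

The vectors $Y_i=\theta_i\theta_i^\top-I/d$ in $\mathcal T$ have norm at most one. For $W\in\mathcal T$ of unit norm,
$$\mathbb E\langle Y_i,W\rangle^2=\frac2{d(d+2)}\le\frac1{2d}.$$
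Apply matrix Chernoff to the operators $Y_i\otimes Y_i$ on $\mathcal T$. With high probability, $\sum_i(\theta_i^\top W\theta_i)^2\le0.6\,n/d$ for all such $W$.

Put $\beta=0.02$. By Theorem 5, with high probability there is a Forster transform $B\succ0$ with eigenvalues in $[e^{-\beta/2},e^{\beta/2}]$. Let $V=B\cdot S$. Applying (3) to $B^{-1}$ gives $\|\sum_i\theta_i\theta_i^\top\|_{\rm op}\le e^{2\beta}n/d$.

Write $BWB=W+P$. In an eigenbasis of $B$ we see that $\|P\|_F\le e^\beta-1$. Therefore
$$\Big(\sum_i(v_i^\top Wv_i)^2\Big)^{1/2}\le e^\beta\Big(\sum_i\big(\theta_i^\top(W+P)\theta_i\big)^2\Big)^{1/2}\le e^\beta\Big(\sqrt{0.6}+e^\beta(e^\beta-1)\Big)\sqrt{\frac nd}\le\sqrt{\frac{2n}{3d}} .$$
Since $\sum_i\|Wv_i\|^2=n/d$, we obtain $Q_V(W)\ge n/(3d)$. ∎

**Proof (of Theorems 3 and 1).** Under the hypothesis of Theorem 3, apply Lemma 1 to $U=A\cdot S$ and the solver's frame. This gives
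$$\mathrm{GAP}(S)\ge\gamma-7/2,\qquad\operatorname{dist}_F\big(\hat\Sigma(S),(A^\top A)^{-1}\big)\le3/\gamma. \tag{4}$$
With high probability $G\ge\gamma/2$. The algorithm then proceeds with $k=\Omega(\epsilon^2\gamma^2/\ell)$, which is at least a large multiple of $d$. The empirical covariance of $k$ Gaussian draws has relative spectral error $O(\sqrt{d/k})$ with high probability. Together with (4), this proves Theorem 3.

For Theorem 1, privacy is Corollary 2. The running time is polynomial because $k\le n^2$ and the gap is the least eigenvalue of an explicit quadratic form. Since $\ell\ge\ln(2d)$, Lemma 4 gives $\gamma\ge n/(3d)$. Theorems 3 and 5 then bound the error by
$$\frac\alpha2+O\left(\frac{d^{3/2}\sqrt\ell}{\epsilon n}\right)\le\alpha.\qquad∎$$

### 4.4 Estimating the Center Without Releasing the Shape

In this subsection, constants may depend on $p$. Put $\tau=p^2/36$ and $\kappa=\tau^4/10^5$. The first $2n$ draws form the differences $S$. The remaining draws form $X=(x_1,\dots,x_n)$.

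Given $M\succ0$ and a candidate center $v$, define
$$y_i=M^{-1/2}(x_i-v),\qquad w_i=(1+\|y_i\|^2)^{-1/2},\qquad\psi_i=w_iy_i,$$
$$a=\sum_iw_i^3,\qquad b=\|\Psi\|_{\rm op}^2,$$
where $\Psi$ has columns $\psi_i$. Let $\nu(X,M)$ be the unique center minimizing the strictly convex function $\sum_i1/w_i$. At this center $\sum_i\psi_i=0$. With $a$ and $b$ evaluated there, set
$$s(X,M)=\min\{(a-\kappa n)/d,\ 5n/d-b\}.$$

> **Algorithm 2: Private center estimation**
>
> 1. Draw $G$ as in Algorithm 1. If $G<n/(10d)$ or the solver failed, return $\bot$. Write $\hat\Sigma=\hat\Sigma(S)$.
> 2. For $j\in\mathbb Z$, let $c_j=\sum_i\max\{0,1-|\ln\|z_i\|_{\hat\Sigma}-j|\}$. Call $j$ a candidate if $c_j\ge\tau n$. Add independent Laplace noise of scale $41d/\epsilon$ to each candidate's count.
> 3. Take the least candidate $j$ with noisy count at least $2\tau n$, or return $\bot$ if there is none. Set $r=e^j$ and $M=r^2\hat\Sigma$.
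> 4. Draw a standard Laplace variable $\xi'$. If $\max\{s(X,M),0\}+\frac{C_1}\epsilon(\xi'-\ell)\le0$, return $\bot$.
> 5. Return $\tilde\mu\sim N(\nu(X,M),\sigma^2M)$, where $\sigma=2C_1\sqrt\ell/(\epsilon n)$.

Steps 2 and 3 are a smoothed version of the private scale histogram of [KV18]. The constant $C_1$ comes from Lemma 6.

**Lemma 5.** *Moving the center by $t$ in $\|\cdot\|_M$ changes $a$ by a factor of at most $(1+t)^3$, and changes $\sqrt b$ by at most $t\sqrt n$. If $t_0:=8\|\sum_i\psi_i\|/a<1$ at $v$, then $\|\nu-v\|_M\le t_0$.*

**Proof.** The function $\sqrt{1+\|y\|^2}=1/w$ is $1$-Lipschitz and at least one. Its gradient is $\psi$, and its Hessian lies between $w^3I$ and $I$. Thus each $w_i$ changes by a factor of at most $1+t$, and each $\psi_i$ moves by at most $t$. This proves the first claim.

It also shows that the objective is $(a/8)$-strongly convex in $\|\cdot\|_M$ on the unit ball around $v$. Its derivative along any ray from $v$ is therefore positive beyond distance $t_0$. ∎

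**Lemma 6.** *Let $n\ge Cd$, let $X,X'$ be equal or neighboring, and let $\operatorname{dist}_F(M,M')\le\Delta:=40d/n$. There is a constant $C_1$ such that $s(X,M)\ge0$ implies*
$$\|\nu(X,M)-\nu(X',M')\|_M\le C_1/n,\qquad|s(X,M)-s(X',M')|\le C_1 .$$

**Proof.** Keep the center at $\nu(X,M)$, where $\kappa n\le a\le n$ and $b\le5n/d$.

First change the matrix. Write $e^Z=M^{1/2}M'^{-1}M^{1/2}$, so that $\|Z\|_F\le\Delta\le1/4$. Up to a common rotation, the new vectors are $y_i'=e^{Z/2}y_i$. Hence
$$(w_i/w_i')^2=1+\psi_i^\top(e^Z-I)\psi_i .$$
Write $w_i'=(1+\eta_i)w_i$, so that $\psi_i'=(1+\eta_i)e^{Z/2}\psi_i$. Since $\|\psi_i\|\le1$ and $\|e^Z-I\|_F\le2\Delta\le1/2$, we have $|\eta_i|\le\|(e^Z-I)\psi_i\|$. It follows that $\|\eta\|_\infty\le2\Delta$ and $\|\eta\|_2\le2\Delta\sqrt b$. Using $\sum_i\psi_i=0$,
$$\Big\|\sum_i\psi_i'\Big\|=\|e^{Z/2}\Psi\eta\|\le3\Delta b=O(1).$$
Both $a$ and $b$ change by factors of $1+O(\Delta)$. Thus $a$ changes by $O(d)$ and $b$ by $O(1)$.

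Next replace $X$ by $X'$. This changes the sum of the $\psi_i'$ by at most $2$, and each of $a,b$ by at most $1$. We still have $a\ge\kappa n/2$.

By Lemma 5, the new minimizer is at distance $O(1/n)$ in $\|\cdot\|_{M'}$, and hence in $\|\cdot\|_M$. Moving there changes $a$ and $b$ by $O(1)$. ∎

Lemma 5 also shows that computing $\nu$ to accuracy $1/n$ in $\|\cdot\|_M$ affects only $C_1$. This takes polynomial time by convex optimization.

**Proof (of Theorem 2).** *Privacy.* We show that Algorithm 2 is $(O(\epsilon),O(\delta))$-private. Rescaling the parameters then gives the theorem. By Lemma 2 and Corollary 1, it suffices to analyze Steps 2–5 for neighbors whose matrices $\hat\Sigma$ are within $\Delta=40d/n$ in $\operatorname{dist}_F$.

Each point contributes total weight one to the histogram. Its contribution is $2$-Lipschitz, in the $\ell_1$ norm, as a function of its log-length. The log-lengths of unchanged points move by at most $\Delta/2$. So the two histograms differ by at most $2+n\Delta\le41d$ in $\ell_1$.

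Each input has at most $1/\tau$ candidates. An index that is a candidate for only one input has count at most $\tau n+41d\le1.5\tau n$. It passes Step 3 with probability at most $e^{-\epsilon\tau n/(82d)}\le\tau\delta$. Thus, except with probability $\delta$ on each input, $r$ is determined by the Laplace mechanism on the common candidates. Steps 2 and 3 therefore cost $(\epsilon,O(\delta))$.

Now fix $r$. Lemma 6, applied in both directions, shows that $\max\{s,0\}$ changes by at most $C_1$. By Lemma 2, it suffices to analyze Step 5 when $s(X,M)>0$. The mean then moves by at most $C_1/n$ in $\|\cdot\|_M$, which the Gaussian mechanism hides. The change of covariance is covered by Lemma 3 with $k=1$, since $n\ge Cd\ell/\epsilon$.

*Accuracy.* Each random event below holds with high probability. By Theorem 5, Lemma 4 and (4), Step 1 passes and $\operatorname{dist}_{\rm op}(\hat\Sigma,\Sigma)\le0.1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $\|z_i\|_\Sigma$ is uniformly within $\tau/2$ of the true one.

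With probability at least $p^2/2$, two draws have radii in $[r_0,2r_0]$ and directions at an obtuse angle. Their difference then has $\|z\|_\Sigma\in[\sqrt2r_0,4r_0]$. Hence at least $p^2n/3$ of the differences have $\|z_i\|_{\hat\Sigma}\in[r_0,5r_0]$. These contribute to at most four counts, one of which is at least $3\tau n$. That index passes Step 3, so $r\le14r_0$.

We next check that $r$ is not too small. The chosen index is a candidate, so at least $\tau n$ differences have $\|z_i\|_\Sigma\le3r$. Thus a fresh difference satisfies $\Pr[\|z\|_\Sigma\le3r]\ge\tau/2$. We also have $\|R\theta-R'\theta'\|\ge R\sin\angle(\theta,\theta')$, and $\Pr[\sin\angle(\theta,\theta')\le t]\le t$ in every dimension $d\ge2$. Taking $t=\tau/4$ gives
$$\Pr[R\le12r/\tau]\ge\tau/4 .$$

Condition on $M$, which is independent of $X$. At the center $v=\mu$:

- At least $\tau n/8$ points have $\|y_i\|\le13/\tau$, so $a\ge(\tau/8)(\tau/14)^3n\ge4\kappa n$.
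- The $\psi_i$ are independent, symmetric and of norm at most one, so $\|\sum_i\psi_i\|=O(\sqrt n)$.
- Matrix Chernoff gives $\|\sum_i\theta_i\theta_i^\top\|_{\rm op}\le2n/d$. Since $\psi_i\psi_i^\top\preceq y_iy_i^\top/\|y_i\|^2$, (3) gives $b\le3n/d$.

By Lemma 5, $\|\nu-\mu\|_M=O(n^{-1/2})$. At $\nu$ we have $a\ge2\kappa n$ and $\sqrt b\le\sqrt{3n/d}+O(1)\le2\sqrt{n/d}$. Hence $s(X,M)\ge\kappa n/d$, and Step 4 passes. The final noise has $M$-norm $O(\sigma\sqrt d)$. Therefore
$$\|\tilde\mu-\mu\|_\Sigma=O\left(r_0\Big(\frac1{\sqrt n}+\frac{\sqrt{d\ell}}{\epsilon n}\Big)\right)\le\frac{\alpha r_0}{\sqrt d}.\qquad∎$$

### 4.5 The Lower Bound

**Proof (of Theorem 4).** Let $K$ be a large absolute constant, and put $\rho=K\alpha\le1/2$. Consider the distributions $N(0,(I+Z)^{-1})$ for
$$Z\in\mathcal K=\{Z\in\mathcal T:\|Z\|_{\rm op}\le\rho\}.$$
Let $D=\dim\mathcal T\in[d^2/2,d^2]$. Suppose that an $\alpha$-accurate private algorithm uses $n$ samples.

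*An estimator of $Z$.* If $\tilde\Sigma$ is $\alpha$-accurate, then $d\tilde\Sigma^{-1}/\operatorname{tr}\tilde\Sigma^{-1}-I$ is within $4\alpha$ of $Z$ in operator norm. Run the algorithm on $O(\log K)$ disjoint samples, and select an estimate within $8\alpha$ of a majority of the estimates, or $0$ if there is none. Its error is at most $12\alpha$ with probability at least $1-K^{-2}$. Project it onto $\mathcal K$ in Frobenius norm. The result $\hat Z$ is $(\epsilon,\delta)$-private, uses $N=O(n\log K)$ samples, and satisfies
$$\big(\mathbb E\|\hat Z-Z\|_F^2\big)^{1/2}\le\zeta:=13\alpha\sqrt d\qquad\text{for all }Z\in\mathcal K.$$

*Accuracy forces correlation.* Let $q$ be the centered isotropic Gaussian density on $\mathcal T$ with standard deviation $\rho/(C_0\sqrt d)$. For an absolute constant $C_0$, it gives mass at least $1/2$ to $\{\|Z\|_{\rm op}\le\rho/2\}$. Let $\chi$ equal one on $[0,\rho/2]$, decrease linearly to zero at $\rho$, and vanish afterwards. The density $\pi\propto\chi(\|Z\|_{\rm op})^2q(Z)$ is Lipschitz, is supported on $\mathcal K$, and satisfies
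$$\mathbb E_\pi\|\nabla\log\pi\|_F^2=O\big(1/\rho^2+Dd/\rho^2\big)=O(d^3/\rho^2).$$
Let $m(Z)=\mathbb E_Z\hat Z$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E_\pi\operatorname{div}m=D-\mathbb E_\pi\langle m(Z)-Z,\nabla\log\pi\rangle\ge D-O(d^2/K)\ge D/2$$
for $K$ large enough. Fix this $K$, and fix $Z$ with $\operatorname{div}m(Z)\ge D/2$.

The score $L(x)$ at $Z$ is the traceless part of $\frac12\big((I+Z)^{-1}-xx^\top\big)$. It has mean zero, and $\mathbb E\langle L(x),W\rangle^2\le2\|W\|_F^2$ for $W\in\mathcal T$. Differentiating under the expectation gives
$$D/2\le\sum_{i=1}^N\mathbb EY_i,\qquad Y_i=\langle\hat Z-Z,L(x_i)\rangle. \tag{5}$$
By Cauchy–Schwarz, the sum is at most $\zeta\sqrt{2ND}$. Thus $N=\Omega(d/\alpha^2)$.

*Privacy limits correlation.* Define $Y_i'$ like $Y_i$, but compute $\hat Z$ after replacing $x_i$ by a fresh draw. Independence gives $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\sqrt2\zeta$. Both $Y_i$ and $Y_i'$ have second moment at most $\omega=8\rho^2dD$.

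By privacy, their laws are $(\epsilon,\delta)$-close in both directions. Integrate these inequalities for the positive and negative tails up to a level $t$, and use Chebyshev's inequality beyond it. This yields
$$\mathbb EY_i\le(e^\epsilon-1)\mathbb E|Y_i'|+2\delta t+2\omega/t .$$
With $t=\sqrt{\omega/\delta}$ and $\delta\le\epsilon^2/d^2$, the right side is $O(\epsilon\alpha\sqrt d)$. Now (5) gives $N=\Omega(d^{3/2}/(\alpha\epsilon))$. ∎

## 5 Discussion

We have shown that the shape of an elliptical distribution can be estimated privately, in polynomial time, at the Gaussian rate and with no assumption on its tails. For $p$-regular radial laws the same holds for the center. Both algorithms work with any solver that meets a fixed residual tolerance.

Several questions remain. Our upper and lower bounds differ in their dependence on $\log(1/\delta)$. We also do not know the best dependence on the gap in Theorem 3 when the gap is much smaller than $n/d$. Finally, the privacy analysis never uses ellipticity. Any other family whose samples have gap $\Omega(n/d)$ inherits the same private approximation of Tyler's estimator, and it would be useful to characterize these families.
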